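# The Cost of Exact Sparse Coding in Implicit Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yüce et al. showed that an implicit neural representation (INR) with polynomial activations outputs combinations of the harmonics of its mapping frequencies, and compared it to a signal dictionary. We determine how large such a network must be to output any $s$ atoms of this dictionary exactly, when its wiring can be chosen freely. For $T$ frozen, rationally independent frequencies and harmonics of order at most $N\ge\max(2,T^2)$, the worst-case size is

$$\Theta\left(\min(s,T)\log N+\frac{sT\log N}{\log(2sT\log N)}\right).$$

The lower bound allows arbitrary real weights, arbitrary depth, and limits of networks. Its main ingredient is a count: INRs of size $P$ with frozen frequencies reach only $(P+s)^{O(P+s)}$ supports of size $s$, however large the dictionary is. For exact outputs, this count also covers sine activations and normalization layers. As a consequence, Pippenger's method for evaluating sparse univariate polynomials is optimal up to a constant factor among all arithmetic circuits over $\mathbb C$, provided $s\ge\log\log N$ and the degree bound $N$ exceeds a fixed power of $2s$.

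## 1. Introduction

Implicit neural representations store a signal in the weights of a network that maps coordinates to values [2, 3]. Most of them begin with a bank of sinusoids. Yüce, Ortiz-Jiménez, Besbinar and Frossard [1] proved that, with $L$ layers and activations of degree $K$, the output is a combination of harmonics of these sinusoids of order at most $K^{L-1}$. They interpreted the network as an exponentially large dictionary, and likened the constraints on its coefficients to sparsity.

Their theorem lists the atoms that can appear, but it does not say which combinations are affordable. A classical sparse code with $s$ atoms takes $O(s)$ real numbers, since an index fits in one number. The weights of an INR are also real numbers, and $O(\log N)$ layers reach order $N$. With one mapping frequency, neither a dimension count nor a degree count rules out that $O(s+\log N)$ parameters suffice for every $s$-sparse signal. This raises two questions:

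1. *How many sparse supports can INRs of a given size reach?*
2. *How large must an INR be to reach all of them?*

We first show that the support of an exactly represented signal is rigid. Differentiating with respect to a weight gives a bounded function, whereas differentiating with respect to a frequency gives an unbounded one. This makes every reachable support a critical value of an algebraic problem of low degree, and such values can be counted. We then match the resulting lower bound with a classical construction of Pippenger [9].

Our contributions are the following.

- For activations that solve polynomial differential equations, INRs of size $P$ with frozen frequencies output signals with at most $(P+s)^{O(P+s)}$ different supports of size $s$. Training the $T$ frequencies multiplies this bound by at most $H^T$ in a dictionary of $H$ atoms.
- For polynomial activations and frozen, rationally independent frequencies, we determine the cost of exact sparse coding up to a constant factor whenever $N\ge\max(2,T^2)$.
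- In that setting, if $N$ grows exponentially with depth, the sparsity that a fully connected INR can guarantee grows at most logarithmically with depth.
- If $N$ exceeds a fixed power of $2s$, most sets of $s$ exponents up to $N$ require $\Omega(s\log N/\log(s\log N))$ arithmetic operations, whatever the nonzero coefficients. The best earlier bound we know of with unrestricted constants is $\Omega(s+\log N)$.

All results concern exact representation or, where stated, arbitrarily accurate approximation at a fixed size. We make no claim at a prescribed positive accuracy, or for ReLU activations.

## 2. Implicit Neural Representations

We use a model that contains the layered architecture of [1] and permits arbitrary skip connections. An *INR* with frequencies $\Omega_1,\dots,\Omega_T\in\mathbb R^D$ is a directed acyclic graph with two kinds of nodes:

$$z_j(r)=\sin\big(\langle\Omega_{\tau(j)},r\rangle+b_j\big)\qquad\text{or}\qquad z_j(r)=\rho_j\Big(b_j+\sum_{i\to j}w_{ji}z_i(r)\Big).$$

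Nodes of the first kind are *mapping units*. One node is the output. The *size* is the number of nodes, plus the number of edges, plus $T$. It thus counts the parameters, with each frequency vector counted once. The frequencies are *frozen* if they are fixed in advance, and *trainable* otherwise. The graph and all other parameters may depend on the signal.

**Activations.** A function $\rho$ on an open interval $I$ is *admissible* if it is the first component of a solution $h:I\to\mathbb R^\kappa$ of a system $h'=Q(h)$ with $Q$ polynomial. Examples are polynomials, $\sin$, $\tanh$, the Gaussian, and the functions $u^{-1}$ and $u^{-1/2}$ on $(0,\infty)$.

We fix a finite set $\mathcal R$ of admissible activations containing the identity, and take every $\rho_j$ from $\mathcal R$. The argument of $\rho_j$ must stay in a compact subset of its interval as $r$ ranges over $\mathbb R^D$. This is automatic when the interval is $\mathbb R$.

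The model includes SIRENs [3]. With a constant-factor increase in size, it also includes multiplicative filter networks [4] and layer normalization with a positive stabilizing constant.

**Dictionaries.** A *dictionary* is a finite set $\mathcal H\subset\mathbb R^D\setminus\{0\}$ with no two opposite elements. A signal has *support* $A\subseteq\mathcal H$ if

$$g(r)=\sum_{\nu\in A}c_\nu\sin(\langle\nu,r\rangle+\phi_\nu),\qquad c_\nu\neq0.$$

It is *$s$-sparse* if $|A|\le s$. The harmonic dictionary of [1], truncated at order $N$, is

$$\mathcal H_N(\Omega)=\Big\{\sum_\tau k_\tau\Omega_\tau\;:\;k\in\mathbb Z^T,\ 0<\|k\|_1\le N\Big\},$$

with one element kept from each opposite pair. We use it only for frequencies that are linearly independent over $\mathbb Q$.

A *limit* of INRs of size at most $P$ is a uniform limit of their outputs on $[-1,1]^D$. The weights may diverge along the sequence. Logarithms are in base 2, and implicit constants depend only on $\mathcal R$.

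## 3. Sparse Supports of INRs

Our main result bounds the number of reachable supports without reference to the magnitude of their frequencies.

**Theorem 1.** *There is a constant $C\ge1$, depending only on $\mathcal R$, with the following property. Let $\mathcal H$ be a dictionary of $H$ atoms and let $s\ge1$. Consider the $s$-element subsets of $\mathcal H$ that are supports of outputs of INRs with $T$ frequencies and size at most $P$.*

1. *If the frequencies are frozen, there are at most $(P+s)^{C(P+s)}$ such subsets.*
2. *If they are frozen and $\mathcal R$ consists of polynomials, the same bound holds for supports of limits.*
3. *If they are trainable, there are at most $H^T(P+s)^{C(P+s)}$ such subsets.*

*Proof.* See Appendix A.1. ∎

For frozen frequencies and $P\ge s$, a real parameter therefore carries only $O(\log P)$ bits about the support on average, regardless of its precision. The exponent of $H$ in part 3 cannot be lowered, because a sum of $T$ trainable mapping units reaches all $\binom HT$ supports of size $T$.

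The obstacle to such a count is that the Fourier coefficients of a deep network have exponentially large degree in its parameters. We work instead with a few derivatives at one point, which have low degree in suitable coordinates.

**Example.** Let $z_\ell=w_\ell z_{\ell-1}^2+b_\ell$ for $\ell=1,\dots,L$, where $z_0$ is a given function of $t$. Then

$$z_L'(t_0)=z_0'(t_0)\prod_{\ell=1}^L2w_\ell\,z_{\ell-1}(t_0).$$

This generally has exponential degree in $(w,b)$. If the values $z_\ell(t_0)$ replace the biases as coordinates, its degree is at most $2L$.

Agreement of a few derivatives does not imply equality of two functions, so the truncated problem might have continuous families of spurious solutions. We separate the true solutions from these using the tangent features $\partial f_\theta/\partial\theta_k$, which also define the neural tangent kernel studied in [1]. With frozen frequencies these features are bounded, so they cannot produce the function $te^{i\nu t}$ that describes a moving frequency. A Wronskian argument shows that $O(P+s)$ derivatives already witness this fact. It supplies a Lagrange multiplier for each true solution, and Bézout's inequality then bounds the number of supports.

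## 4. Cost of Sparse Coding

### 4.1. Tight bounds

**Theorem 2.** *Suppose $\mathcal R$ contains a polynomial of degree at least 2. Let $\Omega_1,\dots,\Omega_T$ be linearly independent over $\mathbb Q$, let $N\ge\max(2,T^2)$, and let $1\le s\le|\mathcal H_N(\Omega)|$. Put $B=sT\log N$. Let $P^*$ be the least $P$ such that every $s$-sparse signal over $\mathcal H_N(\Omega)$ is the output of an INR with $T$ frequencies and size at most $P$.*

1. *If $\mathcal R$ consists of polynomials and the frequencies are frozen at $\Omega$, then*
$$P^*=\Theta\left(\min(s,T)\log N+\frac{B}{\log 2B}\right).$$
*The same estimate holds if limits are accepted in place of outputs.*

2. *For general $\mathcal R$, assume $\max(s,T)\ge\log\log N$. Suppose either that the frequencies are frozen at $\Omega$, or that they are trainable and $s\ge2T$. Then $P^*=\Theta(B/\log 2B)$.*

*Proof.* See Appendix A.2. ∎

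The upper bound comes from Pippenger's theorem [9], and the term $\min(s,T)\log N$ from the argument of Baur and Strassen [13]. The new part is the lower bound $B/\log2B$.

The optimal construction only multiplies harmonics and takes one final linear combination. Under the hypotheses of part 2, cancellations, transcendental activations, normalization and trained frequencies together save at most a constant factor over it.

### 4.2. Depth and sparsity

We now return to the fully connected architecture of [1].

**Corollary 1.** *Consider $T$ mapping units with frozen, rationally independent frequencies, followed by $L$ fully connected layers of width at most $W$, where $W\ge T$. Let the activation be a fixed polynomial of degree $K\ge2$. Let $0<\delta\le1$, and suppose $N=\lceil K^{\delta L}\rceil\ge T^2$ and $s\le|\mathcal H_N(\Omega)|$. If every $s$-sparse signal over $\mathcal H_N(\Omega)$ is a limit of such networks, then*

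$$s=O\left(\frac{W^2\log(2WL)}{\delta T}\right).$$

*Proof.* The size satisfies $P\le4W^2L$. Appendix A.2 shows that $s\le P$, so $\log2B=O(\log(2WL))$. Since $B\ge sT\delta L$, the claim follows from Theorem 2. ∎

For $W=T$, the network has order $T^2L$ parameters but guarantees at most $O(\delta^{-1}T\log(2TL))$ freely chosen atoms. This holds even when their order is restricted to a small fixed power of the maximum $K^{L-1}$.

### 4.3. Sparse polynomials

An arithmetic circuit starts from a variable $z$ and arbitrary complex constants, and applies binary operations $+,-,\times,\div$ in $\mathbb C(z)$.

**Corollary 2.** *There are absolute constants $c,C_0>0$ such that the following holds for $N\ge(2s)^{C_0}$. For all but a fraction $N^{-s/4}$ of the $s$-element sets $A\subseteq\{1,\dots,N\}$, every polynomial whose set of exponents is exactly $A$ requires at least*

$$c\,\frac{s\log N}{\log(s\log N)}$$

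*operations.*

*Proof.* See Appendix A.3. ∎

For $s\ge\log\log N$, this matches Pippenger's upper bound up to a constant factor. It applies in particular to $\sum_{k\in A}z^k$.

## 5. Related Work

The harmonic description of INRs is due to Yüce et al. [1], after a related result for multiplicative filter networks [4]. Novello et al. [5] extended the Bessel expansion of sinusoidal networks and bounded its amplitudes. Ashtari et al. [6] studied rank bounds for an explicit Fourier tensor model. Kileel, Trager and Bruna [7] measured the expressive power of polynomial networks by dimension, which gives $\Omega(s)$ for our problem. On the constructive side, Daubechies et al. [8] represented sums of $s$ piecewise linear waves of frequency at most $N$ by ReLU networks with $O(s\log N)$ parameters.

The closest result is Pippenger's [9]. He determined the worst-case cost of computing a set of monomials when multiplication is the only operation. In that model there are finitely many programs of each length, and the lower bound follows by counting them. Additions and arbitrary constants make the set of programs continuous. The standard remedy is to count zero patterns of the coefficients [10, Ch. 9; 11; 12]. For univariate polynomials of degree at most $N$, this gives $(PN)^{O(P)}$ supports and hence no more than $P=\Omega(s)$. Theorem 1 removes the dependence on $N$.

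Several of our tools are classical. The low degree of Taylor coefficients after recentering underlies the representation theorem of Strassen and Schnorr [10, Ch. 9]. Admissible activations are Noetherian functions in the sense of [14]. Wronskians have been used for other univariate lower bounds, for instance in [15]. Lemma 2 below is the standard isotropy of conormal varieties [16]. Our contribution is to show that sparse supports are critical values, which lets these tools count them.

## 6. Conclusion

The dictionary of a polynomial INR is exponentially large, but selecting atoms from it exactly is costly. Under the hypotheses of Theorem 2, unlimited precision in the weights saves only a constant factor over encoding the support in the wiring.

Three questions remain open here. Our upper bound uses sparse wiring, and we do not know whether Corollary 1 is tight for fully connected networks. The supports that force the term $B/\log2B$ are found by counting and are not explicit. Finally, the statement about limits puts each hard signal at a positive distance from all small polynomial INRs, but we give no estimate of that distance.

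## Appendix A. Deferred Proofs

### A.1. Proof of Theorem 1

There are $P^{O(P)}$ graphs of size at most $P$, including their activation and frequency labels. It therefore suffices to treat one graph. Number its nodes in topological order.

Choose $v\in\mathbb R^D$ so that the $2H$ numbers $\pm\langle\nu,v\rangle$, $\nu\in\mathcal H$, are distinct. Restrict all functions to the line $r=tv$, and put

$$\omega_\tau=\langle\Omega_\tau,v\rangle,\qquad\Lambda=\{\pm i\langle\nu,v\rangle:\nu\in\mathcal H\},\qquad\sigma=2s.$$

A signal whose support has $s$ elements becomes a combination of $e^{\alpha_1t},\dots,e^{\alpha_\sigma t}$ with nonzero coefficients and distinct $\alpha_j\in\Lambda$. The vector $\alpha$ determines the support.

Fix a differential system for each activation and for the sine of the mapping units. For the sine, use the rotation system solved by $(\sin,\cos)$. For a polynomial $\rho$ of degree $k$, use the linear shift system solved by $(\rho,\rho',\dots,\rho^{(k)})$. Let $\kappa$ bound the dimensions of these systems and let $\Delta\ge1$ bound their degrees. Set

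$$M=(\kappa+1)P+2\sigma,\qquad d=(\Delta+1)PM,\qquad J_{t_0}f=\big(f(t_0),\dots,f^{(M-1)}(t_0)\big).$$

Dot products of complex vectors are bilinear.

#### A.1.1. Preliminary lemmas

We enlarge the family of networks by letting initial conditions vary. At node $j$, let $h_j$ be the chosen solution, $\mathrm{Fl}_j(u;q)$ the flow of its system, and $x_j$ a fixed point of its interval. Replace the activation by

$$a\longmapsto\text{the first component of }\mathrm{Fl}_j(a-x_j;q_j).$$

The original activation corresponds to $q_j=h_j(x_j)$. Write $\theta=(w,b,q,\omega)$, omitting $\omega$ when it is frozen.

Flows are analytic on their open domains. Hence, on each compact interval of $t$, the output $f_\theta(t)$ is analytic for $\theta$ near the parameters of any given INR. The partial derivatives $\partial f_\theta/\partial\theta_k$ at that INR are therefore analytic functions on $\mathbb R$. We call their complex span $\mathcal V$ the *tangent space* of the INR. Its dimension is at most $(\kappa+1)P$.

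**Lemma 1.** *There is a polynomial map $\Phi:\mathbb C^n\to\mathbb C^M$, with $n\le M$ and degree at most $d$, depending only on the graph and, when frozen, on $\omega$, such that every INR $f$ on this graph has the following properties.*

*(a) The bounded functions in $\mathcal V$ form a subspace of codimension at most $T$. If the frequencies are frozen, all of $\mathcal V$ is bounded.*

*(b) For every $t_0\in\mathbb R$ there is an $\eta$ with $\Phi(\eta)=J_{t_0}f$ and $\operatorname{im}D\Phi(\eta)=J_{t_0}\mathcal V$.*

*Proof.* Let $a_j(t)$ be the pre-activation of node $j$.

(a) At $q_j=h_j(x_j)$, the flow and its first partial derivatives are bounded along $a_j(t)-x_j$, $t\in\mathbb R$. For mapping units this holds because the flow is a rotation. For other nodes it holds because $a_j$ stays in a compact subset of its interval. The chain rule and induction on $j$ show that all derivatives with respect to $w$, $b$ and $q$ are bounded. Only the $T$ derivatives with respect to $\omega$ remain.

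(b) Put $p_j=\mathrm{Fl}_j(a_j(t_0)-x_j;q_j)$ and $\eta=(w,p,\omega)$, again omitting $\omega$ when it is frozen. Then $\eta$ has $n\le\kappa P$ entries. Let $u_j(t)=a_j(t)-a_j(t_0)$, so that

$$u_j(t)=\omega_{\tau(j)}(t-t_0)\qquad\text{or}\qquad u_j(t)=\sum_{i\to j}w_{ji}\big(z_i(t)-z_i(t_0)\big).$$

By the flow property, $z_j(t)$ is the first component of $\mathrm{Fl}_j(u_j(t);p_j)$ for $t$ near $t_0$. Repeated differentiation of the differential system gives

$$z_j(t)=p_{j,1}+\sum_{k\ge1}\Gamma_{j,k}(p_j)\,u_j(t)^k,$$

where $\Gamma_{j,k}$ is a polynomial of degree at most $1+k(\Delta-1)\le k\Delta$.

We claim that for $\mu\ge1$ the coefficient of $(t-t_0)^\mu$ in $z_j$ is a polynomial in $\eta$ of degree at most $(\Delta+1)j\mu$. By induction on $j$, the corresponding coefficient in $u_j$ has degree at most $1+(\Delta+1)(j-1)\mu$. In $u_j^k$ it has degree at most $k+(\Delta+1)(j-1)\mu$, and it vanishes unless $k\le\mu$. Multiplication by $\Gamma_{j,k}$ adds at most $k\Delta$, which proves the claim.

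The recursion does not depend on $t_0$. It therefore defines a single map $\Phi$ of degree at most $d$ with $J_{t_0}f_\theta=\Phi(\eta(\theta))$.

The matrix $\partial p/\partial q$ is block triangular. Its diagonal blocks are derivatives of flows with respect to their initial conditions, and so are invertible. Hence $\theta\mapsto\eta$ is a submersion, and the chain rule gives $\operatorname{im}D\Phi(\eta)=J_{t_0}\mathcal V$. ∎

Define

$$X=\{(\eta,y,\xi)\in\mathbb C^n\times\mathbb C^M\times\mathbb C^M:\ y=\Phi(\eta),\ \xi^\top D\Phi(\eta)=0\},$$

and let $Y$ be the Zariski closure of its projection to the coordinates $(y,\xi)$. We say that a one-form *vanishes on* an irreducible variety if its restriction to the smooth locus is zero.

A dominant morphism of irreducible complex varieties is a submersion on a dense open subset of the smooth locus [17, III.10]. Consequently:

> (∗) A regular one-form vanishes on the target of such a morphism if and only if its pullback vanishes on the source.

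**Lemma 2.** *The form $\xi\cdot dy$ vanishes on every irreducible subvariety of $Y$.*

*Proof.* On every component of $X$ we have $\xi\cdot dy=\xi^\top D\Phi(\eta)\,d\eta=0$. Each component $Y_0$ of $Y$ is dominated by a component of $X$, so the form vanishes on $Y_0$ by (∗).

Now let $Y'\subseteq Y_0$ be irreducible. By resolution of singularities [18], there is a surjective birational morphism $\pi:\widetilde Y\to Y_0$ with $\widetilde Y$ smooth. The pullback of the form is zero on all of $\widetilde Y$. Some component of $\pi^{-1}(Y')$ dominates $Y'$, and (∗) shows that the form vanishes on $Y'$. ∎

For $c,\alpha\in\mathbb C^\sigma$, put

$$\Psi(c,\alpha)=\Big(\sum_jc_j\alpha_j^\mu\Big)_{0\le\mu<M}=J_{t_0}\sum_jc_je^{\alpha_j(t-t_0)}.$$

**Lemma 3.** *Fix $\lambda\in\mathbb C^\sigma$, a set $S\subseteq\{1,\dots,\sigma\}$, and numbers $\beta_j$ for $j\in S$. Let $Z$ be the set of $(y,\xi,c,\alpha)$ with $(y,\xi)\in Y$, $y=\Psi(c,\alpha)$, and*

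$$\xi\cdot\partial_{c_j}\Psi=0\ \ (\text{all }j),\qquad\xi\cdot\partial_{\alpha_j}\Psi=\lambda_j\ \ (j\notin S),\qquad\alpha_j=\beta_j\ \ (j\in S).\tag{1}$$

*Then $\lambda\cdot\alpha$ takes at most $d^{3M}$ values on $Z$.*

*Proof.* Define the degree of an affine variety as the sum of the degrees of its irreducible components. This degree is submultiplicative under intersections, is unchanged by products with affine spaces, and does not increase under closures of linear projections [11].

The variety $X$ is defined by $M+n$ equations of degree at most $d$, so $\deg Y\le d^{M+n}$. The variety $Z$ imposes $M+2\sigma$ further equations of degree at most $M\le d$. Since $n+2\sigma\le M$, it has at most $d^{3M}$ components.

Let $Z_0$ be one of them. Apply Lemma 2 to the closure of its image in $Y$. By (∗), the form $\xi\cdot dy$ vanishes on $Z_0$. On the other hand, (1) gives on $Z_0$

$$\xi\cdot dy=\sum_j(\xi\cdot\partial_{c_j}\Psi)\,dc_j+\sum_j(\xi\cdot\partial_{\alpha_j}\Psi)\,d\alpha_j=\sum_{j\notin S}\lambda_j\,d\alpha_j=d(\lambda\cdot\alpha).$$

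The smooth locus of $Z_0$ is connected and dense, so $\lambda\cdot\alpha$ is constant on $Z_0$. ∎

#### A.1.2. Main proof

Choose $\lambda$ so that $\alpha\mapsto\lambda\cdot\alpha$ is injective on the finite set $\Lambda^\sigma$. We show that each reachable support gives a point of one of the varieties $Z$.

**Exact outputs.** Let $f$ be an output with exponents $\alpha$ and tangent space $\mathcal V$. Put

$$\mathcal G_0=\mathcal V+\operatorname{span}\{e^{\alpha_jt}:1\le j\le\sigma\}.$$

Every nontrivial combination of the functions $te^{\alpha_jt}$ is unbounded, because a nonzero trigonometric polynomial has positive mean square. By Lemma 1(a), their span meets $\mathcal G_0$ in dimension at most $T$. Hence there is a set $S$ with $|S|\le T$ such that the functions $te^{\alpha_jt}$, $j\notin S$, are linearly independent modulo $\mathcal G_0$. For frozen frequencies we can take $S=\emptyset$.

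The space $\mathcal G=\mathcal G_0+\operatorname{span}\{te^{\alpha_jt}:j\notin S\}$ consists of analytic functions and has dimension at most $M$. The Wronskian of a basis is not identically zero. Choose $t_0$ where it is nonzero, so that $J=J_{t_0}$ is injective on $\mathcal G$.

Write $f=\sum_jc_je^{\alpha_j(t-t_0)}$, where all $c_j\ne0$. By the independence just established, some linear functional on $\mathcal G$ vanishes on $\mathcal G_0$ and takes the value $\lambda_j$ at $c_j(t-t_0)e^{\alpha_j(t-t_0)}$ for each $j\notin S$. Since $J$ is injective, this functional has the form $g\mapsto\xi\cdot Jg$ for some $\xi\in\mathbb C^M$.

Now $Jf=\Psi(c,\alpha)$, and (1) holds with $\beta_j=\alpha_j$. Moreover $\xi$ annihilates $J\mathcal V$, so $(Jf,\xi)\in Y$ by Lemma 1(b). Thus $(Jf,\xi,c,\alpha)\in Z$.

For frozen frequencies, Lemma 3 leaves at most $d^{3M}=(P+s)^{O(P+s)}$ possible vectors $\alpha$. For trainable frequencies, we multiply by the number of choices of $S$ and $\beta$, which is at most $2^\sigma(2H)^T$. Since $T\le P$, this proves parts 1 and 3.

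**Limits.** Suppose that the frequencies are frozen and the activations are polynomials of degree at most $K$. Let outputs $f_\ell$ converge to a signal $f$ with exponents $\alpha$. After passing to a subsequence, they share one graph.

These outputs lie in the finite-dimensional space spanned by the harmonics of order at most $K^P$. Their convergence is therefore coefficientwise. On our line they converge in the corresponding finite-dimensional space $\mathcal E$ of trigonometric polynomials.

With our choice of differential systems, varying $q_j$ turns a polynomial activation into another polynomial of degree at most $K$. It turns a mapping unit into a sinusoid of the same frequency. Hence the tangent spaces $\mathcal V_\ell$ are also contained in $\mathcal E$. Along a further subsequence they have constant dimension and converge in a Grassmannian to a space $\mathcal V\subseteq\mathcal E$.

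The space $\mathcal V$ consists of bounded analytic functions and has dimension at most $(\kappa+1)P$. Construct $t_0$, $c$ and $\xi$ from $f$ and $\mathcal V$ as above, with $S=\emptyset$.

Because $J$ is injective on $\mathcal V$, the spaces $J\mathcal V_\ell$ eventually have the dimension of $J\mathcal V$ and converge to it. Their annihilators converge too, so there are vectors $\xi_\ell\to\xi$ annihilating $J\mathcal V_\ell$. Lemma 1(b) gives $(Jf_\ell,\xi_\ell)\in Y$. As $Y$ is closed, $(Jf,\xi)\in Y$, and Lemma 3 proves part 2. ∎

### A.2. Proof of Theorem 2

Write $H=|\mathcal H_N(\Omega)|$ and $m=\min(s,T)$. Counting nonnegative vectors $k$ for the first inequality gives

$$H\ge\binom{N+T}{T}-1\ge(N/T)^T\ge N^{T/2},\qquad H\le(2N+1)^T.\tag{2}$$

**Upper bound.** Pippenger's theorem [9] implies that any $s$ monomials in $q$ variables, with exponents in $\{0,\dots,N\}$, can be computed with

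$$O\left(\min(s,q)\log(N+1)+\frac{B'}{\log2B'}+s+q\right)$$

multiplications, where $B'=sq\log(N+1)$. Apply this to the $q=2T$ variables $e^{\pm i\langle\Omega_\tau,r\rangle}$. Their real and imaginary parts are mapping units, and each required harmonic is a monomial in them.

If $\rho\in\mathcal R$ has degree $k\ge2$, finite differences show that $\rho(x),\dots,\rho(x+k)$ span all polynomials of degree at most $k$. Squaring therefore costs $O(1)$. So do real and complex multiplication, by $4xy=(x+y)^2-(x-y)^2$. The mapping units and the final linear combination add $O(s+T)$.

Since $s\le H$, (2) gives $\log2B=O(T\log N)$. Since $T\le N$, we also have $\log2B=O(s\log N)$. Thus $s+T=O(B/\log2B)$, and the total size is $O(m\log N+B/\log2B)$.

If $\max(s,T)\ge\log\log N$, then $\log2B\le4\max(s,T)$. In that case $m\log N\le4B/\log2B$, which gives the upper bound in part 2.

**Dimension bound.** Suppose that size $P$ suffices. Fix $s$ atoms and restrict to the line of Appendix A.1. Their signals form a real space of dimension $2s$. Evaluation at $2s$ suitable points identifies this space with $\mathbb R^{2s}$.

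For each graph, the evaluations of the output form an analytic map of at most $P$ real parameters. If $P<2s$, its image has measure zero. For polynomial activations and frozen frequencies, the image is semialgebraic of dimension at most $P$, since each phase enters through a point of a circle. Its closure then has measure zero too. There are finitely many graphs, so $P\ge2s$ in every case of the theorem.

**Counting bound.** If $s>H^{1/4}$, then (2) gives $\log2B\ge\log s\ge\frac18T\log N$. Hence $B/\log2B\le8s\le4P$.

Otherwise there are $\binom Hs\ge(H/s)^s\ge H^{3s/4}$ supports to reach. In the trainable case, $s\ge2T$ gives $H^T\le H^{s/2}$. In every case, Theorem 1 and (2) therefore imply

$$(P+s)^{C(P+s)}\ge H^{s/4}\ge2^{B/8}.$$

As $s\le P$, we get $2CP\log2P\ge B/8$. Either $P\ge B$ or $\log2P\le\log2B$. Both alternatives give $P\ge B/(16C\log2B)$. This completes part 2.

**Degree bound.** For part 1 it remains to prove $P=\Omega(m\log N)$. We adapt the argument of [13]. Let $K\ge2$ bound the degrees in $\mathcal R$, and consider the $s$-sparse signal

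$$g(r)=\sum_{\tau\le m}\cos\big(N\langle\Omega_\tau,r\rangle\big).$$

Feeding independent angles $x_\tau$ to a network in place of $\langle\Omega_\tau,r\rangle$ defines a trigonometric polynomial $F$ on the torus. Take networks on one graph whose outputs converge to $g$. By rational independence, their functions $F$ converge coefficientwise to $G(x)=\sum_{\tau\le m}\cos Nx_\tau$.

Set $x_\tau=0$ for $\tau>m$. On the remaining $m$-torus, $G$ has $(2N)^m$ nondegenerate critical points. These persist under small $C^2$ perturbations, so some $F$ has at least as many.

Let this network have $U$ nodes. Use $\cos x_\tau$, $\sin x_\tau$ and the node values as $2m+U$ variables. The $m$ circle equations and the $U$ node equations have degree at most $K$. They have independent differentials on their common real zero set, which is a copy of the $m$-torus.

The Lagrange system for the output coordinate has $3m+2U$ equations of degree at most $K$ in as many unknowns. Each nondegenerate critical point gives a solution with invertible Jacobian, which is isolated over $\mathbb C$. Bézout's theorem yields

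$$(2N)^m\le K^{3m+2U}\le K^{3P},$$

because $m+U\le T+U\le P$. Hence $P\ge m\log(2N)/(3\log K)$. ∎

### A.3. Proof of Corollary 2

Let a circuit with $k$ operations compute a polynomial $\chi$ with exponent set $A$. Choose $R>0$ so that no nonzero rational function computed in the circuit has a zero or pole on $|z|=R$.

Substitute $z=Re^{ir}$ and carry real and imaginary parts separately. Each operation becomes an INR fragment of constant size, with activations $u$, $u^2$, and $u^{-1}$ on $(0,\infty)$. Division uses $w^{-1}=\overline w/|w|^2$, and the choice of $R$ keeps $|w|^2$ in a compact subset of $(0,\infty)$.

The signal $\operatorname{Re}\chi(Re^{ir})$ has support $A$. It is the output of an INR with the single frozen frequency $1$ and size at most $C_1(k+1)$, for an absolute constant $C_1$.

Put $B=s\log N$ and $P=\lfloor C_1(cB/\log B+1)\rfloor$. Let $C$ be the constant of Theorem 1 for these three activations. Under the hypothesis $N\ge(2s)^{C_0}$, the ratio

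$$\frac{B}{s\log B}=\frac{\log N}{\log s+\log\log N}$$

tends to infinity uniformly as $C_0\to\infty$. We may therefore fix $c$ small and $C_0$ large so that $P+s\le B/(4C\log B)$.

By Theorem 1, circuits with at most $cB/\log B$ operations reach at most $2^{B/4}=N^{s/4}$ exponent sets of size $s$. The total number of such sets is $\binom Ns\ge(N/s)^s\ge N^{s/2}$, so the reachable fraction is at most $N^{-s/4}$. ∎
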